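# Computing Shapley Flow Exactly: Faster Algorithms and Matching Lower Bounds under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Flow explains a prediction by assigning credit to the edges of a causal graph. With $d$ features, its definition averages over as many as $2^{\Theta(d^2\log d)}$ depth-first searches. We ask how much of this work is necessary. Up to factors polynomial in the input length, we compute the credits exactly in time $2^{d^2/2+O(d)}$ in general, $d!\,2^{O(d)}$ for binary features, and $O(d^{w})$ for binary features whose moral graph has fixed treewidth $w$. Under the randomized Strong Exponential Time Hypothesis (SETH), the leading constant in all three exponents is optimal, the third in the limit of large $w$. As a count of black-box model evaluations, the first is optimal unconditionally. The factorial lower bound holds even when every function is given as a truth table. Its proof uses an arithmetic property of Shapley Flow: modulo a suitable prime $p$, averaging over the outgoing edges of one binary feature amounts to summing over a field with $p$ elements.

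## 1 Introduction

Whether a feature attribution method can be used often depends on the cost of computing it. For SHAP with one background sample (Shapley, 1953; Lundberg and Lee, 2017), the worst case is simple: $2^d$ evaluations of the model are necessary and sufficient. Shapley Flow (Wang et al., 2021) extends SHAP to features related by a causal graph, and shows both their direct and their indirect impact. Its cost is much less well understood.

Consider a risk score built on ten yes/no clinical findings, each of which may influence all later ones. SHAP needs the score at no more than $1{,}024$ inputs. Shapley Flow averages over all ways of ordering the outgoing edges of every node, and here there are more than $10^{34}$ of them. Its authors therefore resort to sampling. However, the score still has only $1{,}024$ possible inputs, and every causal mechanism fits in a table of at most that size. One might expect a dynamic program over these tables to bring the cost back to $2^{O(d)}$.

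We show that most of the enumeration can be avoided, but that under a standard complexity assumption the cost stops at about $d!$. Our contributions are the following.

- We give exact algorithms for Shapley Flow in the three settings of **Table 1**.
- We prove lower bounds that match each algorithm in the leading constant of the exponent.
- For tree predictors, we give a polynomial-time case (bounded depth, treewidth and number of feature values). We also show that, under randomized SETH, linear mechanisms with one tree of depth three already rule out time $2^{o(d^2)}$.

| Setting | Achieved | Impossible | Assumption |
|---|---|---|---|
| Any features, evaluations of $f$ | $2^{d^2/2+O(d)}$ | fewer than $\frac13 2^{\binom{d-2}{2}}$ | none |
| Any features, time | $2^{d^2/2+O(d)}$ | $2^{(1/2-\varepsilon)d^2}$ | randomized SETH |
| Binary features, time | $d!\,2^{O(d)}$ | $d^{(1-\varepsilon)d}$ | randomized SETH |
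| Binary features, fixed treewidth $w$, time | $d^{w}$ | $d^{(1-\varepsilon)w}$ for $w\ge w_0(\varepsilon)$ | randomized SETH |

**Table 1:** Worst-case cost of one exact edge credit. Time bounds omit factors polynomial in the input length.

## 2 Problem Setup & Background

We first fix the quantity to be computed, and then place the problem among earlier work.

### 2.1 Problem Setup

A **system** is a directed acyclic graph without parallel edges, consisting of a source $s$, an output node $t$ and $d$ features. The source is the only node without parents, $t$ has no children, and there is no edge $(s,t)$. Each feature $v$ is a deterministic function $f_v$ of its parents. The function at $t$ is the predictor $f$.

The source is a switch, equal to $0$ for the background sample and $1$ for the foreground sample. An edge $(s,v)$ lets the exogenous input of $v$ differ between the two samples, and so plays the role of a noise node in Wang et al. (2021).

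**Shapley Flow.** Every edge stores a value, initially the background value of its tail. A *configuration* orders the outgoing edges of every node. To *process* an edge $(u,v)$, we store the current value of $u$ on it and recompute $v$ from the values stored on its incoming edges. We then process the outgoing edges of $v$ recursively, in the order of the configuration. A *run* sets $s$ to $1$ and processes the outgoing edges of $s$.

A run follows each $s$–$t$ path $P$ exactly once. Let $\phi(P)$ be the change in the output at the end of $P$, averaged over all configurations. The credit of an edge is
$$\phi(e)=\sum_{P\ni e}\phi(P).$$
Given a system and an edge $e$, our task is to output $\phi(e)$ as a fraction. When all admissible edges are present, there are $d!\prod_{j=1}^d j!=2^{\Theta(d^2\log d)}$ configurations.

**Cost.** Functions are given as tables, Boolean circuits, decision trees or integer linear maps, and $f$ is integer-valued. The notation $O^*$ hides a fixed polynomial in the input length. A system is *$k$-valued* if its features take values in $\{0,\dots,k-1\}$, and *binary* if $k=2$. Its *moral graph* is the undirected graph in which each node and its parents form a clique. Logarithms are in base 2.

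**Hardness assumption.** Throughout, SETH means the randomized form of the hypothesis of Impagliazzo and Paturi (2001). It states that for every $\eta>0$ there is an $r$ such that no bounded-error algorithm decides satisfiability of $r$-CNF formulas with $N$ variables in time $O(2^{(1-\eta)N})$. Our lower bounds apply to bounded-error algorithms.

### 2.2 The Cost of Game Theoretic Attribution

Shapley values are #P-hard to compute even for weighted majority games (Deng and Papadimitriou, 1994). Van den Broeck et al. (2022) and Arenas et al. (2023) identify tractable and intractable model classes for SHAP. Uribarri and Matakos (2026) bound the evaluations needed in terms of interaction order. With a causal graph, exact algorithms have been developed for do-Shapley values (Witter et al., 2026) and asymmetric Shapley values (Companeetz et al., 2026). These results concern games on the $2^d$ sets of features.

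Among edge attributions, the recursive Shapley value has a tractable form for linear systems (Singal and Michailidis, 2024). Shapley Flow contains SHAP, so it inherits #P-hardness and the $2^d$ bound on evaluations. We know of no earlier lower bound for it that exceeds $2^{\Theta(d)}$, and of no general exact algorithm that improves on enumeration.

Our proofs borrow several ideas. Writing Shapley weights as integrals is due to Owen (1972), and Owen and Winter (1992) nest two such integrals for coalition structures. Brightwell and Winkler (1991) extract a count modulo a prime from a count of orderings. Grouping Boolean variables into larger symbols is standard in tight SETH reductions (Lokshtanov et al., 2018a; Abboud et al., 2019). Lower bounds of the form $d^{\Omega(d)}$ were studied systematically by Lokshtanov et al. (2018b). The new step here is to make one *binary* feature hold such a symbol.

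## 3 Proposed Approach: One Clock per Node

Our algorithms and lower bounds come from the same representation of Shapley Flow. We describe it informally and then state the results. Proofs are in the Appendix (**Sections 6–9**).

### 3.1 Clocks on a Path: Intuition

Pause a run when it reaches $t$ along a path $P$. Every node off $P$ shows the same value to all its children. Every node on $P$ shows its new value to some children and its old value to the rest.

To generate this split, give the node a *clock* $\tau$, uniform on $[0,1]$. Each outgoing edge off $P$ then carries the new value independently with probability $\tau$. Given the clocks, each node can be handled using only its parents. The resulting integrand has degree less than $d$ in each clock, so $d$ values per clock suffice to integrate it exactly. A binary feature thus costs no more than a feature with $O(d)$ values.

The lower bound shows that it can cost nearly that much. For an odd prime $p$ and an integer polynomial $Q$ of degree at most $2p-3$,
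$$p\int_0^1Q(\tau)\,d\tau\;\equiv\;-\sum_{\tau\in\mathbb F_p}Q(\tau)\pmod p. \tag{1}$$
For example, let $u$ copy $s$, let $c_1$ and $c_2$ copy $u$, and let $f=u\wedge c_1\wedge c_2$. The edge $(u,t)$ receives $\int_0^1\tau^2d\tau=1/3$, and indeed $1\equiv-(0^2+1^2+2^2)\pmod 3$.

Modulo $p$, then, a clock ranges over all of $\mathbb F_p$. With $p=d^{1-o(1)}$, it can encode almost $\log d$ variables of a satisfiability problem. We arrange for all but $o(d)$ features to serve this purpose, and read the answer from the denominator of one edge credit.

### 3.2 Exact Algorithms

**Theorem 1.** *The credit of any edge can be computed exactly*

*(a) in time $O^*(2^{d^2/2+O(d)})$, with $2^{d^2/2+O(d)}$ evaluations of $f$, for every system;*

*(b) in time $O^*(d!\,(2k)^{2d})$ for $k$-valued systems;*

*(c) in time $O^*((kw)^{O(w)}d^{w})$ for $k$-valued systems, given a tree decomposition of the moral graph of width $w$.*

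For fixed $w$, such a decomposition can be found in linear time if it exists (Bodlaender, 1996). Part (c) is then polynomial for fixed $k$, although even one run may follow exponentially many paths.

### 3.3 The Exponents Are Optimal

**Theorem 2 (unrestricted features).** *For every $d\ge4$ there are a graph with $d$ features, mechanisms and an edge $e$ for which deciding whether $\phi(e)=0$ takes at least $\frac13 2^{\binom{d-2}{2}}$ evaluations of a black-box $0/1$ predictor in the worst case. Under SETH, for every $\varepsilon>0$, the same question for systems given as circuits cannot be decided in time $O^*(2^{(1/2-\varepsilon)d^2})$.*

With binary features, $f$ has only $2^d$ inputs, so counting evaluations cannot give a bound above $2^d$. Our main result shows that the cost is factorial nonetheless.

**Theorem 3 (binary features).** *Under SETH, for every $\varepsilon>0$, no algorithm computes $\phi(e)$ for all binary systems in time $O^*(d^{(1-\varepsilon)d})$. This holds even if all functions are given as truth tables and $f$ is a conjunction.*

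In particular, under SETH, exact Shapley Flow cannot be computed in time polynomial in the size of the tables. SHAP can be computed from a full table of $f$ in nearly linear time.

**Theorem 4 (bounded treewidth).** *Under SETH, for every $\varepsilon>0$ there is a $w_0$ such that the following holds for every $w\ge w_0$. No algorithm computes $\phi(e)$ in time $O(d^{(1-\varepsilon)w})$ for all binary systems with a $0/1$ predictor, given as truth tables together with a tree decomposition of the moral graph of width at most $w$.*

For comparison, probabilistic inference on such graphs takes time $2^{O(w)}\mathrm{poly}(d)$ (Dechter, 1999). For Shapley Flow, the treewidth must appear in the exponent of $d$.

## 4 Practical Application

The nonlinear predictors in the experiments of Wang et al. (2021) are ensembles of trees of depth three. Our results give an easy case and a hard case for such predictors.

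**Categorical features on a narrow graph are tractable.** This remains true when the ensemble as a whole reads every feature.

**Corollary 5.** *Fix $k$, $w$ and $h$. Suppose that the system is $k$-valued, that the moral graph of the system with $t$ deleted has treewidth at most $w$, and that $f$ is a sum of decision trees of depth at most $h$. Then all edge credits can be computed exactly in polynomial time.*

**Linear mechanisms are not enough.** Wang et al. (2021) observe that one run is exact when the mechanisms and the predictor are all linear. Replacing the predictor by one small tree changes the picture.

**Proposition 6.** *Under SETH, no algorithm decides whether $\phi(e)=0$ in time $O^*(2^{o(d^2)})$, even if all mechanisms are integer linear maps and $f$ is one decision tree of depth three.*

## 5 Discussion and Conclusion

Under SETH, and up to factors polynomial in the input length, exact Shapley Flow has worst-case cost $2^{(1/2+o(1))d^2}$ in general and $d^{(1+o(1))d}$ for binary features. SHAP needs a single clock, whereas Shapley Flow needs one for each node on a path. This accounts for the gap between the two methods on binary features.

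The lower bounds concern constructed systems and do not describe typical data. Theorem 2 and Proposition 6 also exclude approximation within any multiplicative factor, since they concern whether a credit is zero. Theorems 3 and 4 concern exact values only. For $|f|\le1$, averaging $2^{O(d)}/\alpha^2$ random runs gives additive error $\alpha$ with high probability, so Theorem 3 cannot extend to constant additive error.

Two questions remain open. Does the factorial bound hold for relative error? What is the sharp exponent when the number of feature values is polynomial in $d$?

---

# Appendix

## 6 The state of the graph along a path

Fix an $s$–$t$ path $P$, and write $v^-$ for the predecessor of $v$ on $P$. A *side edge* is an edge that leaves a node of $P$ and is not on $P$. For a side edge $h$, let $B_h=1$ if the configuration places $h$ before the edge of $P$ with the same tail, and let $B_h=0$ otherwise.

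Given $B$, define values in topological order, starting from $(a_s,b_s)=(0,1)$. An edge $h=(u,v)$ not on $P$ carries $y_h=b_u$ if it is a side edge with $B_h=1$. Otherwise it carries $y_h=a_u$. Set
$$a_v=f_v(y)\quad(v\notin P),\qquad a_v=f_v(y,a_{v^-}),\quad b_v=f_v(y,b_{v^-})\quad(v\in P\setminus\{s\}). \tag{2}$$
Here $y$ supplies the incoming edges of $v$ that are not on $P$, and $f_t=f$. Put $\delta(P,B)=b_t-a_t$.

**Lemma 7.** *The change in the output at the end of $P$ is $\delta(P,B)$.*

*Proof.* Say that a *call* at $v$ lasts from the moment $v$ is updated until its outgoing edges have all been processed. We use three facts.

1. Every node other than $s$ equals its function applied to the values stored on its incoming edges.
2. During a call at $v$, only edges leaving $v$ or its descendants are written. By acyclicity, none of these enters $v$.
3. Outside calls at $v$, every outgoing edge of $v$ stores the value of $v$. This holds initially and, by fact 2, after each call.

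When $t$ is updated at the end of $P$, the calls in progress are those at the nodes of $P$. For $v\in P$, let $a_v$ be its value just before its current call and $b_v$ its current value. For $v\notin P$, let $a_v$ be its current value.

By fact 3, edges leaving $v\notin P$ store $a_v$. The edges leaving $v\in P$ all stored $a_v$ when the call began, and those written since then store $b_v$. Hence every edge $h$ off $P$ stores $y_h$, and the edge of $P$ leaving $v$ has changed from $a_v$ to $b_v$. By fact 2, the edges off $P$ that enter $v\in P$ store what they stored just before the call at $v$. Fact 1 now gives (2). ∎

Suppose $v\in P$ has $m_v\ge1$ outgoing edges. A given pattern with $j$ ones on its side edges has probability
$$\frac{j!\,(m_v-1-j)!}{m_v!}=\int_0^1\tau^j(1-\tau)^{m_v-1-j}\,d\tau>0. \tag{3}$$
Patterns at different nodes are independent. Therefore
$$\phi(P)=\int_{[0,1]^{P\setminus\{t\}}}\mathbb E_\tau\,\delta(P,B)\,d\tau, \tag{4}$$
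where under $\mathbb E_\tau$ all bits are independent, and those leaving $v$ have mean $\tau_v$.

## 7 Correctness of the algorithms

### 7.1 Proof of Theorem 1

**Part (a).** There are at most $2^d$ paths and at most $\binom d2+2d$ edges. For every path and every pattern $B$, evaluate (2), which uses $f$ twice, and weight the result using (3).

**Part (b).** For a node with $m_v\ge1$, let $T_v=\{1/m_v,2/m_v,\dots,1\}$. For $\tau\in T_v$, let $\gamma_v(\tau)$ be the integral over $[0,1]$ of the corresponding Lagrange basis polynomial. Then $\sum_{\tau\in T_v}\gamma_v(\tau)g(\tau)=\int_0^1g$ for every polynomial $g$ of degree less than $m_v$.

Fix $P$. A *labeling* gives each $v\notin P$ a value $a_v$. It gives each $v\in P\setminus\{t\}$ a triple $(a_v,b_v,\tau_v)$ with $\tau_v\in T_v$, where $(a_s,b_s)=(0,1)$. Given a labeling, draw the side bits independently with means $\tau_v$, and define $y$ from the labels as in Section 6. Put
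$$
\begin{aligned}
F_s&=\gamma_s(\tau_s),\\
F_v&=\Pr[f_v(y)=a_v] &&(v\notin P),\\
F_v&=\gamma_v(\tau_v)\,\Pr[f_v(y,a_{v^-})=a_v,\ f_v(y,b_{v^-})=b_v] &&(v\in P\setminus\{s,t\}),\\
F_t&=\mathbb E[f(y,b_{t^-})-f(y,a_{t^-})].
\end{aligned}
$$
We claim that
$$\phi(P)=\sum_{\text{labelings}}\ \prod_vF_v. \tag{5}$$

Expand each $F_v$ as a sum over the bits of the side edges entering $v$. Each side edge enters exactly one node, so the product becomes a sum over all patterns $B$. For fixed $B$, exactly one choice of the values $a_v,b_v$ satisfies all the events, namely (2). Let $j_v$ be the number of ones leaving $v$. The right side of (5) is then
$$\sum_B\delta(P,B)\prod_{v\in P\setminus\{t\}}\ \sum_{\tau\in T_v}\gamma_v(\tau)\,\tau^{j_v}(1-\tau)^{m_v-1-j_v},$$
which equals $\phi(P)$ by (3).

The source has at most $d$ children, and the $i$-th feature in topological order has at most $d-i+1$. So there are at most $d\cdot d!$ choices of clocks. There are at most $2^d$ paths and $k^{2d}$ choices of values, and each factor is a sum of at most $2^d$ terms. All terms have a common denominator of polynomial length. The total time is $O^*(d!\,(2k)^{2d})$.

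**Part (c).** We make the sum over paths local as well. Extend the label of each node to say whether it is *active*, meaning on the path. Both $s$ and $t$ are active. Every active $v\ne s$ names one of its parents, which must be active, as $v^-$. Every active $v\neq t$ also carries a sign $\zeta_v=\pm1$. Multiply $\prod_v F_v$ by
$$\prod_{v\ne t\text{ active}}\frac{\zeta_v}{2}\ \prod_{v\ne s\text{ active}}\zeta_{v^-}.$$

The sum of this expression over the signs is $1$ if every active node other than $t$ is named an odd number of times, and $0$ otherwise. The number of names equals the number of these nodes, so in the first case each is named exactly once. By acyclicity, the named edges then form one $s$–$t$ path through all active nodes. For $e=(u,v)$, we add the requirement that $v$ is active and names $u$. By (5), the resulting sum is $\phi(e)$.

Every factor and every requirement involves only a node and its parents. These form a clique of the moral graph, so each node has at most $w$ parents and at most $3k^2wd$ labels. Tabulating the factors and eliminating variables along the decomposition (Dechter, 1999) takes time $O^*(2^w(3k^2wd)^{w+1})$. ∎

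### 7.2 Proof of Corollary 5

By (2) and (4), credits are linear in $f$. It therefore suffices to treat the indicator of one leaf, which reads at most $h$ features. Delete the edges into $t$ from all other features. Paths through a deleted edge had $\delta=0$. The credits of other paths are unchanged, because the remaining edges are still ordered uniformly. Adding $t$ and its parents to every bag gives a decomposition of width at most $w+h+1$, and Theorem 1(c) applies. ∎

## 8 Lower bounds for unrestricted features

### 8.1 Proof of Theorem 2

Take features $v_1,\dots,v_{d-1},u$. The edges are $(s,v_1)$, all $(v_i,v_j)$ with $i<j$, $(v_{d-1},u)$, $(v_{d-1},t)$ and $e=(u,t)$.

The value of each $v_j$ consists of a bit, its *flag*, and a bit string, its *record*. Node $v_1$ has flag $s$ and an empty record. For $j\ge2$, node $v_j$ copies the flag and record of $v_{j-1}$. It then appends to the record the flags on its edges from $v_1,\dots,v_{j-2}$. The final record has $n=\binom{d-2}{2}$ bits. Node $u$ copies the flag of $v_{d-1}$. For $\chi:\{0,1\}^n\to\{0,1\}$, let
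$$f=u\cdot\chi(\text{record of }v_{d-1}).$$

On the path $(s,v_1,\dots,v_{d-1},u,t)$, equation (2) shows inductively that $a_{v_j}$ and $b_{v_j}$ have flags $0$ and $1$ and equal records. The final record lists the bits $B_h$ of the edges $h=(v_i,v_j)$ with $j>i+1$. Thus $\delta$ equals $\chi$ of these bits.

Any other path through $e$ uses an edge $(v_i,v_j)$ with $j>i+1$. Consider the last such edge. Both $a_{v_j}$ and $b_{v_j}$ take their flag from $(v_{j-1},v_j)$, which is off the path, so the two flags agree. They are copied along the rest of the path, giving $a_u=b_u$ and $\delta=0$.

Every pattern has positive probability by (3). Hence $\phi(e)=0$ if and only if $\chi\equiv0$.

One evaluation of $f$ reveals at most one value of $\chi$. To distinguish $\chi\equiv0$ from the indicator of a point with error at most $1/3$, an algorithm run on $\chi\equiv0$ must query that point with probability at least $1/3$. Summing over the points gives $2^n/3$ evaluations.

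Finally, let $\chi$ be an $r$-CNF formula with $N$ variables, and take the least $d$ with $n\ge N$. Then $d^2/2=N+O(\sqrt N)$, and all circuits have polynomial size. An $O^*(2^{(1/2-\varepsilon)d^2})$ algorithm would decide satisfiability in time $2^{(1-2\varepsilon)N+o(N)}$ for every $r$, contradicting SETH. ∎

### 8.2 Spines and the proof of Proposition 6

The remaining constructions share one shape. A *spine* is a path $s,u_1,\dots,u_L,t$ with three properties:

- $u_1$ is the only child of $s$.
- Each $u_i$ has its predecessor as its only parent, and copies it.
- All side edges end at features off the spine.

The predictor is $f=u_L\cdot g$, where $g$ reads only features off the spine. Let $\chi(B)$ be the value of $g$ when the side edges carry the bits $B$.

The spine is the only path containing $e^*=(u_L,t)$. Along it, $(a_{u_i},b_{u_i})=(0,1)$, so $y_h=B_h$ on side edges and $\delta=\chi(B)$. By (4),
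$$\phi(e^*)=\int_{[0,1]^L}\mathbb E_\tau\,\chi(B)\,d\tau. \tag{6}$$

*Proof of Proposition 6.* SETH implies that 3-CNF formulas with $N$ variables and $N'$ clauses cannot be decided in time $2^{o(N+N')}$ (Impagliazzo et al., 2001). The textbook reduction turns such a formula into a Subset Sum instance with $n=O(N+N')$ integers of $O(n)$ bits and a target $T$.

Let $L=\lceil\sqrt n\rceil$, and arrange the integers in an $L\times L$ array $(\alpha_{ij})$, padded with zeros. Attach to a spine the features $c_j=\sum_i\alpha_{ij}u_i$ and $z=\sum_jc_j$. The predictor $f=u_L\cdot\mathbf 1[z\ge T]\cdot\mathbf 1[z\le T]$ is a tree of depth three, and $d=2L+1=O(\sqrt n)$. By (3) and (6), $\phi(e^*)\neq0$ exactly when $\sum_{ij}\alpha_{ij}B_{ij}=T$ for some $0/1$ array $B$. ∎

## 9 Lower bounds for binary features

We first show that an edge credit determines a sum over a finite field. We then encode satisfiability in such a sum, and finally choose the parameters.

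### 9.1 An edge credit sums over a finite field

**Lemma 8.** *Let $p$ be an odd prime and $\kappa=\lceil\log p\rceil$. Let $Q_1,\dots,Q_n\in\mathbb F_p[\tau_1,\dots,\tau_R]$ be multilinear, with each variable occurring in at most $2p-3$ of them. Put*
$$S=\sum_{\tau\in\mathbb F_p^R}\ \prod_{j=1}^nQ_j(\tau)\in\mathbb F_p.$$
*There is a binary system with $R+n(\kappa+1)$ features, a conjunction as its predictor, and an edge $e^*$, such that $S\ne0$ if and only if $p^R$ divides the denominator of $\phi(e^*)$ in lowest terms.*

*Proof.* Take a spine consisting of $u_1,\dots,u_R$ followed by $n\kappa$ further nodes, called *coins*. Each coin has exactly one side edge. By (3), its bit is fair and independent of all other bits.

For each $j$, add a binary feature $c_j$. It receives side edges from $\kappa$ coins of its own and from each $u_i$ with $i\in I_j$, where $I_j$ indexes the variables of $Q_j$. It reads the coin bits as an integer $\rho\in[0,2^\kappa)$ and the other bits as a point $x\in\{0,1\}^{I_j}$. Its value is
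$$c_j=\mathbf 1[\rho<\bar Q_j(x)],$$
where $\bar Q_j(x)\in\{0,\dots,p-1\}$ represents $Q_j(x)$. Let $g=c_1\wedge\dots\wedge c_n$.

The $c_j$ read disjoint sets of edges. Given $\tau_1,\dots,\tau_R$, they are therefore independent, with means $2^{-\kappa}\tilde Q_j(\tau)$, where
$$\tilde Q_j(\tau)=\sum_{x\in\{0,1\}^{I_j}}\bar Q_j(x)\prod_{i\in I_j}\tau_i^{x_i}(1-\tau_i)^{1-x_i}.$$
This polynomial is multilinear, has integer coefficients, and agrees with $Q_j$ modulo $p$ on $\{0,1\}^{I_j}$. Hence its reduction modulo $p$ is $Q_j$. By (6),
$$2^{\kappa n}\phi(e^*)=\int_{[0,1]^R}\prod_j\tilde Q_j(\tau)\,d\tau, \tag{7}$$
and the integrand has degree at most $2p-3$ in each variable.

Work in the ring of fractions whose denominators are prime to $p$. For $0\le a\le2p-3$, the number $p\int_0^1\tau^a\,d\tau=p/(a+1)$ lies in this ring. It is congruent to $1$ if $a=p-1$, and to $0$ otherwise.

On the other hand, $\sum_{\tau\in\mathbb F_p}\tau^a$ equals $-1$ if $a$ is a positive multiple of $p-1$, and $0$ otherwise. This is the power sum identity behind the Chevalley–Warning theorem. The only positive multiple of $p-1$ in our range is $p-1$ itself, which proves (1).

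Applying (1) to each variable of each monomial in (7) shows that $p^R\phi(e^*)$ lies in the ring and that
$$2^{\kappa n}\,p^R\phi(e^*)\equiv(-1)^RS\pmod p.$$
So $S\ne0$ exactly when $p^R\phi(e^*)$ is a unit, that is, when $p^R$ divides the denominator of $\phi(e^*)$. ∎

### 9.2 Encoding satisfiability with almost no waste

To reach the constant $1$ in the exponent, each field element must hold nearly $\log p$ Boolean variables. We store them as digits and leave a small fraction of the digit positions empty. The empty positions allow one linear form to expose all the digits that a clause needs.

**Lemma 9.** *Fix positive integers $r,D$ and a real $\eta>0$. For all sufficiently large $\nu$ there is an odd prime $p\le2^{(1+\eta)\nu}$ with the following property. Let $\Phi$ be an $r$-CNF formula with at most $R\nu$ variables, each in at most $D$ clauses. In time $\mathrm{poly}(R,p)$ we can find $p$ and randomly construct at most $2p-3$ polynomials in $\mathbb F_p[\tau_1,\dots,\tau_R]$ such that:*

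- *each is a product of affine forms on pairwise disjoint nonempty sets of at most $r$ variables;*
- *their sum $S$ from Lemma 8 is zero if $\Phi$ is unsatisfiable, and is nonzero with probability at least $4^{-R}$ otherwise.*

*Proof.* **Codes.** Choose an integer $q$ and distinct primes $\pi_1,\dots,\pi_r$ so large that
$$\frac{q+\log r}{q\,\theta}<1+\eta,\qquad\text{where }\theta=\prod_{a=1}^r\Big(1-\frac1{\pi_a}\Big). \tag{8}$$
Let $\beta=r2^q$ and $\Pi=\prod_a\pi_a$. Call a position $x\ge0$ *free* if no $\pi_a$ divides it. Free positions have density $\theta$, so the first $\lceil\nu/q\rceil$ of them lie below some $K=\nu/(q\theta)+O(1)$.

Add unused variables if necessary, and split the variables into $R$ groups of size $\nu$. Within each group, assign at most $q$ variables to each of these free positions. Encode an assignment to a group as an integer in base $\beta$. The digit at each of these positions is the binary number formed by its variables, and all other digits are zero. Let $H$ be the set of the $2^\nu$ codes. Assignments to $\Phi$ then correspond to points of $H^R$.

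**One linear form per clause.** Suppose that the $a$-th variable of a clause $C$ lies in group $i_a$ at position $x_a$. The groups $i_a$ need not be distinct. By the Chinese remainder theorem, choose $\sigma_a\in[0,\Pi)$ with
$$\sigma_a\equiv-x_a\pmod{\pi_a},\qquad \sigma_a\equiv0\pmod{\pi_b}\quad(b\ne a).$$
Define
$$\ell_C(\tau)=\sum_a\beta^{\sigma_a}\tau_{i_a}.$$

For $\tau\in H^R$, this is a sum of at most $r$ integers whose digits are below $2^q$. No carries occur, and $0\le\ell_C(\tau)<M:=\beta^{K+\Pi}$.

Consider the digit of $\ell_C(\tau)$ at position $x_a+\sigma_a$. A summand $b\ne a$ contributes the digit of $\tau_{i_b}$ at position $x_a+\sigma_a-\sigma_b$. This position is a multiple of $\pi_a$, so it is negative or not free, and the contribution is zero. The digit is therefore that of $\tau_{i_a}$ at position $x_a$.

Thus the truth value of $C$ can be read from the digits of $\ell_C(\tau)$. This gives an explicit set $Y_C\subseteq\{0,\dots,M-1\}$ such that $C$ is false exactly when $\ell_C(\tau)\in Y_C$.

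**The prime.** Let $p$ be the least prime with $p\ge rD\nu M+2$. By Bertrand's postulate, $\log p=K\log\beta+O(\log\nu)$. By (8), this is at most $(1+\eta)\nu$ for large $\nu$. Since $p>M$, reduction modulo $p$ is injective on $\{0,\dots,M-1\}$, which contains $H$ and every $Y_C$.

**The polynomials.** A clause shares a group with fewer than $rD\nu$ other clauses. We can therefore color the clauses greedily with $rD\nu$ colors so that clauses of one color use disjoint sets of groups. Take the following polynomials.

1. For each color and each $y\in\{0,\dots,M-1\}$, the product of $\ell_C(\tau)-y$ over the clauses $C$ of that color with $y\in Y_C$. An empty product is $1$.
2. For each $y\in\mathbb F_p\setminus H$, the product $\prod_{i=1}^R(\tau_i-y)$.
3. For $j=1,\dots,|H|-1$, the product $\prod_{i=1}^R(\tau_i-\xi_{ij})$, where the $\xi_{ij}$ are independent and uniform in $\mathbb F_p$.

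They have the required form, and their number is at most $(p-2)+(p-|H|)+(|H|-1)=2p-3$.

**Correctness.** The product of the polynomials of types 1 and 2 is nonzero exactly at the codes of satisfying assignments. If $\Phi$ is unsatisfiable, then $S=0$.

Otherwise, let $\tau^*$ encode a satisfying assignment, and regard $S$ as a multilinear polynomial in the $\xi_{ij}$. If $(\xi_{ij})_j$ lists $H\setminus\{\tau_i^*\}$ for each $i$, then $\tau^*$ gives the only nonzero term of $S$. So this polynomial is nonzero.

A nonzero multilinear polynomial in $m$ variables is nonzero at a uniform point of $\mathbb F_p^m$ with probability at least $(1-1/p)^m$. This follows by induction on $m$, since a nonzero affine function of one variable has at most one root. Here $m<Rp$, and $(1-1/p)^p\ge1/4$. ∎

### 9.3 Proofs of Theorems 3 and 4

We use the sparsification lemma (Impagliazzo et al., 2001; see Calabro et al., 2006, for the bound on occurrences). It states that for every $r$ and $\eta>0$ there is a $D$ with the following property. In time $2^{\eta N}\mathrm{poly}(N)$, any $r$-CNF formula with $N$ variables can be written as a disjunction of at most $2^{\eta N}$ $r$-CNF formulas on the same variables, in each of which every variable occurs in at most $D$ clauses.

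Fix $0<\varepsilon<1$ and put $\eta=\varepsilon/5$. Then
$$(1-\varepsilon)(1+\eta)^2\le(1-5\eta)(1+3\eta)\le1-2\eta. \tag{9}$$
By SETH, fix $r$ such that $r$-SAT has no $O(2^{(1-\eta/2)N})$ algorithm, and let $D$ be given by sparsification.

Given a formula, sparsify it and run $2\cdot4^R$ independent *trials* on each resulting formula. A trial constructs the polynomials of Lemma 9, builds a system, computes $\phi(e^*)$, and uses its denominator to test whether $S\ne0$. We accept if some trial finds $S\neq0$.

An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1-e^{-2}$. If the algorithm for $\phi(e^*)$ has bounded error, we take the majority answer of $O(N)$ repetitions per trial, which adds only $o(1)$ error.

In both proofs below, $R=o(N)$. It therefore suffices to show that one trial takes time $2^{(1-2\eta)N+o(N)}$. The total time is then $2^{(1-\eta)N+o(N)}$, contradicting the choice of $r$.

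*Proof of Theorem 3.* Choose
$$\nu=\Big\lfloor\frac{\log(N/\log^3N)}{1+\eta}\Big\rfloor,\qquad R=\lceil N/\nu\rceil.$$
Then $p\le N/\log^3N$. The polynomials of Lemma 9 are multilinear and number at most $2p-3$, so Lemma 8 applies. It gives a binary system whose predictor is a conjunction and whose number of features is
$$d=R+O(p\log p)=(1+\eta+o(1))\frac N{\log N}.$$
Writing all truth tables takes time $2^{O(d)}=2^{o(N)}$, and any polynomial in their length is also $2^{o(N)}$. Moreover, $d\log d\le(1+\eta+o(1))N$. An $O^*(d^{(1-\varepsilon)d})$ algorithm would therefore complete a trial in time $2^{(1-\varepsilon)(1+\eta)N+o(N)}$, which suffices by (9). ∎

*Proof of Theorem 4.* Fix a large $w$, and put $R=w-r-7$ and $\nu=\lceil N/R\rceil$. Apply Lemma 8 to the individual affine factors of the polynomials from Lemma 9. This leaves $S$ unchanged. Each variable occurs in at most $2p-3$ factors, there are $n\le R(2p-3)$ factors, and each has at most $r$ variables.

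We now compute the same function $\chi$ by a narrow network off the spine. By (6), this does not change $\phi(e^*)$. Order the coins along the spine by $j$, and within each $j$ from the least significant bit to the most significant. Replace each $c_j$ by the following binary nodes.

- At most $r$ *copies* store the bits $x$ on the side edges from $u_1,\dots,u_R$.
- A chain of $\kappa$ *comparators* computes $\mathbf 1[\rho<\bar Q_j(x)]$. The $i$-th reads the copies, the $i$-th coin and the previous comparator, if there is one. It records whether the lowest $i$ bits of $\rho$ form a smaller number than those of $\bar Q_j(x)$.
- One *accumulator* takes the conjunction of the last comparator and the previous accumulator, if there is one.

The predictor is the conjunction of the last spine node and the last accumulator.

For each pair $(j,i)$, in lexicographic order, form a bag. It contains $s,t,u_1,\dots,u_R$, the copies for $j$, and the current and previous coin, comparator and accumulator, where these exist. Every node lies in consecutive bags, and some bag contains it together with all its parents. The bags thus form a path decomposition of the moral graph, of width at most $R+r+7=w$.

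For fixed $w$, the number of features is $d=O(p\log p)\le2^{(1+\eta)N/R+o(N)}$. All work in a trial other than computing $\phi(e^*)$ takes time $O(d^{\,C})$, with an exponent $C$ independent of $w$. Choose $w_0$ so that $w/R\le1+\eta$ and $C\le(1-\varepsilon)w$ for all $w\ge w_0$. An $O(d^{(1-\varepsilon)w})$ algorithm would then complete a trial in time $2^{(1-\varepsilon)(1+\eta)^2N+o(N)}$, which suffices by (9). ∎
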